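# Optimal Switching Times Violate the Maximum Principle along Regular Singular Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel algorithms for mode scheduling compute schedules whose switching times are Kuhn-Tucker points. One way to judge such a schedule is by the fraction of the horizon on which it obeys the maximum principle. This paper asks what becomes of that fraction as the schedules converge. We consider singular arcs of any finite order, with any number of modes, that are *regular*: they admit a certain normal form, they satisfy the strengthened generalized Legendre-Clebsch condition, and their singular control is in general position relative to the modes. We prove that a Kuhn-Tucker schedule whose state and costate are close to such an arc violates the maximum principle at every non-switching instant, away from the ends of the arc. The size of the violation obeys a Harnack-type inequality, and for scalar inputs the switching times are quasi-uniformly spaced. If the optimality function tends to zero, and almost every singular time of the limit lies inside a regular arc, then the fraction converges to the nonsingular share of the horizon. The proof rests on an identity for an inverse-square average of insertion gradients.

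**Key Words.** Switched-mode systems, insertion gradients, singular arcs, maximum principle.

## 1. Introduction

Suppose that a system has finitely many modes, and that their order and durations are to be chosen so as to minimize an integral cost. Axelsson, Wardi, Egerstedt, and Verriest (Ref. 1) proposed an algorithm that alternates between computing Kuhn-Tucker switching times and inserting one mode where the insertion gradient of Ref. 2 is most negative. They proved that this most negative value tends to zero. To check the output on a double-tank problem, they counted the time points at which it satisfies the maximum principle. The count was 96%, which they read as a sign of near-optimality.

Call this fraction the *score* of a schedule. The measure of the set on which insertions are profitable also serves as a step size in Ref. 3, and it enters an optimality function suggested there. It is therefore natural to ask: *does the score tend to 100% as the algorithm converges, and if not, what does it measure?*

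The question is delicate on singular arcs of the relaxed problem, where several modes tie in the limit. Nearby schedules have small insertion gradients, but this says nothing about their signs. We show that the Kuhn-Tucker condition determines the outcome. Close to a regular singular arc (Definition 3.2), and away from its ends, there is a profitable insertion at *every* non-switching instant. Such an arc contributes nothing to the limiting score. In the double-tank problem started on its reference, Kuhn-Tucker schedules with costs tending to the infimum have scores tending to 0%, while some other minimizing sequences have scores tending to about 89%.

Two special cases underlie this result. For two modes and an arc of order one, the switching function is strictly convex or concave between consecutive switches. Its sign is then evident, as in Kupka's classification of fold points (Ref. 4). For scalar linear problems with totally positive kernels, the perfect splines of least norm are known to have the sign pattern of a maximizer (Ref. 5, Chapter V). Both arguments rely on the zeros of one scalar function. The theory of chattering (Ref. 6) and the second-order theory of piecewise regular extremals (Ref. 7) concern trajectories that already satisfy the maximum principle. We know of no earlier result on the pointwise sign for several inputs, or for nonlinear arcs of higher order. Our theorem covers both for regular arcs, and it applies to every nearby Kuhn-Tucker point, whether or not it is a minimizer.

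Our tool is a sum rule. In a linear model, the insertion gradients at time $t$ of the modes used at other times $t'$, weighted by $(t'-t)^{-2}$, add up to minus the integral of a square. Its proof uses the multiplier idea behind virial identities and positive commutators (Ref. 8). A Harnack inequality then transfers the conclusion to nonlinear systems.

Section 2 proves the sum rule, and Section 3 formulates the problem. Section 4 establishes the main theorem. Section 5 returns to the double tank, and Section 6 offers conclusions.

## 2. Conceptual Framework: A Sum Rule

Consider the system $x^{(q)}=w-a$ in $\mathbb R^d$, with constant $a$ and running cost $\frac12x^TBx$, where $B$ is symmetric and positive definite. The coefficient $y$ of the input $w$ in the Hamiltonian satisfies
$$y^{(2q)}=(-1)^qB(w-a).\tag{1}$$
Given a solution on the whole line, define
$$Y(s)=y(s)-y(0),\qquad Q(s)=\frac{Y(s)}{s},\qquad \Gamma(s)=Y(s)\cdot w(s)-\int_0^sY'\cdot w .\tag{2}$$
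Let $w_h^+$ and $w_h^-$ be the mean values of $w$ on $(0,h)$ and $(-h,0)$.

**Proposition 2.1.** Let $q\ge1$, and let $y\in W^{2q,\infty}(\mathbb R;\mathbb R^d)$ and $w$ satisfy Eq. (1). Then
$$\lim_{h\downarrow0}\Big[\int_{|s|>h}\frac{\Gamma(s)}{s^2}\,ds+y'(0)\cdot(w_h^+-w_h^-)\Big]=\Big(q+\frac12\Big)\int_{\mathbb R}(Q^{(q)})^TB^{-1}Q^{(q)}\,ds.\tag{3}$$
The right-hand side is positive unless $y$ is constant.

**Proof.** Adding a constant to $w$ changes neither side. Replacing $y$ by $B^{-1/2}y$ and $w$ by $B^{1/2}(w-a)$, we may assume that $w=(-1)^qY^{(2q)}$ and that $B$ is the identity.

Put $\Theta(s)=\int_0^sY'\cdot w$. The product $Y'\cdot Y^{(2q)}$ is the derivative of a quadratic form in $Y',\dots,Y^{(2q-1)}$, so $\Theta$ and $\Gamma$ are bounded. Direct differentiation gives
$$\Gamma/s^2=(\Theta/s)'-Q'\cdot w .$$
Since $Y'$ is Lipschitz, $\Theta(\pm h)/(\pm h)=y'(0)\cdot w_h^\pm+O(h)$. Hence the left-hand side of Eq. (3) equals $-\int Q'\cdot w$, taken as an improper integral.

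We have $Q(s)=\int_0^1Y'(\theta s)\,d\theta$, so $Q\in W^{2q-1,\infty}$. Moreover, $Q^{(k)}=O(1/|s|)$ at infinity for $k\le 2q$. Integrate by parts $q-1$ times and use $Y=sQ$ to obtain
$$-\int Q'\cdot w=\int Q^{(q)}\cdot Y^{(q+1)}=\int\Big((q+1)|Q^{(q)}|^2+\frac s2\big(|Q^{(q)}|^2\big)'\Big).$$
Because $s|Q^{(q)}|^2$ tends to zero at $0$ and at $\pm\infty$, the last integral equals $(q+\frac12)\int|Q^{(q)}|^2$. If it vanishes, then $Q$ is a polynomial that tends to zero at infinity, and so $Y=0$. □

**Remark 2.1.** Suppose that $w$ is piecewise constant, is continuous at $0$, and has each jump orthogonal to the current value of $y$. This orthogonality is the stationarity condition for the switching times. Then $y\cdot(w-w(0))$ is continuous, with derivative $Y'\cdot(w-w(0))$. It follows that
$$\Gamma(s)=-y(0)\cdot\big(w(s)-w(0)\big).\tag{4}$$
Thus $-\Gamma(s)$ is the insertion gradient, at time $0$, of the mode used at time $s$. If $y$ is not constant, Eq. (3) forces one of these gradients to be negative.

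## 3. Problem Formulation

Let $\Phi$ be a finite set of vector fields on $\mathbb R^n$. A schedule $\xi$ assigns to each $t\in[0,T]$ a mode $f_t\in\Phi$, with finitely many switches and no constraint on their order. The cost is $J=\int_0^TL(x,t)\,dt$. The state and costate satisfy
$$\dot x=f_t(x),\qquad \dot p=-\Big(\frac{\partial f_t}{\partial x}\Big)^Tp-\Big(\frac{\partial L}{\partial x}\Big)^T,\tag{5}$$
with $x(0)=x_0$ and $p(T)=0$.

**Assumption 3.1.** The function $L$ and the modes are continuously differentiable, and the modes have at most linear growth.

At a non-switching time $t$, the insertion gradient of $f$ is $p^T(f(x)-f_t(x))$; see Ref. 2. Define the *defect* and the *score* by
$$\Delta(t)=\max_{f\in\Phi}\,p(t)^T\big(f_t(x(t))-f(x(t))\big),\qquad \pi(\xi)=\frac1T\,\big|\{t:\Delta(t)=0\}\big|.$$
The maximum principle, in its minimization form, holds at $t$ exactly when $\Delta(t)=0$. The optimality function $D(\xi)$ of Ref. 1 is the least insertion gradient, so $0\le\Delta(t)\le|D(\xi)|$ at almost every time.

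**Definition 3.1.** A solution $(x,p)$ of Eq. (5) on an interval, with no boundary conditions imposed, is a *balanced pair* if $p(t)^Tf_t(x(t))$ is continuous in $t$.

We call $\xi$ a *Kuhn-Tucker schedule* if its switching times form a Kuhn-Tucker point for its mode sequence. Such a schedule yields a balanced pair. Indeed, the derivative of $J$ with respect to a switching time is $p^T(f^--f^+)$, where $f^-$ and $f^+$ are the adjacent modes. These derivatives sum to zero over each block of coinciding interior switching times (Ref. 1, Eq. (11) and Corollary 3.1), and the sum telescopes.

A *relaxed pair* $(x^*,p^*)$ solves Eq. (5) with $f_t$ replaced by $\sum_f\alpha_f(t)f$, where the $\alpha_f$ are measurable probability weights. We say that schedules *converge* if the indicator functions of their modes converge weak-* to such weights. By the Arzelà-Ascoli theorem and uniqueness of solutions, their states and costates then converge uniformly to the corresponding relaxed pair. Every sequence of schedules has a convergent subsequence.

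**Definition 3.2.** A relaxed pair on a compact interval $I$ is a *regular singular arc of order $q$* if the following conditions hold for some finite set $U\subset\mathbb R^d$.

(a) The weights are carried by a family of modes $f_u=g+Gu$, $u\in U$, where $g$ and the $n\times d$ matrix $G$ are $C^1$ functions of $x$. Every other mode satisfies $p^{*T}(f-g)(x^*)>0$ on $I$.

(b) Near the arc there are $C^1$ functions of $(x,p,t)$, namely vectors $Z_0=G^Tp,Z_1,\dots,Z_{2q-1},a\in\mathbb R^d$ and a symmetric positive definite matrix $B$, with the following properties. The $Z_k$ vanish on the arc. Along Eq. (5), in each mode $f_u$,
$$\dot Z_k=Z_{k+1}+O(|Z_0|+\dots+|Z_k|),\qquad 0\le k\le 2q-1,\tag{6}$$
where $Z_{2q}:=(-1)^qB(u-a)$.

(c) On the arc, $a$ lies outside the set $\Sigma$, defined as the union of the convex hulls of all subsets of $U$ with at most $d$ points.

Condition (b) is a normal form of the kind used in Ref. 6. Positivity of $B$ is the strengthened generalized Legendre-Clebsch condition (Refs. 9-10). Averaging Eq. (6) shows that $a=\sum_u\alpha_{f_u}u$ almost everywhere on the arc, so $a$ is the singular control. Condition (c) says that it is in general position. For $d=1$, this means that $a\notin U$. If $U$ is the vertex set of a $d$-simplex, it means that every vertex has positive weight.

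The next proposition gives two classes in which (b) holds. In both, the data are assumed smooth near the arc.

**Proposition 3.1.** (i) Suppose that the columns of $G$ commute as vector fields, which is automatic for $d=1$. Suppose also that $Z_0=G^Tp$ vanishes on the arc and that $-\partial\ddot Z_0/\partial u$ is positive definite there. Then (b) holds with $q=1$.

(ii) Let $x=(x_1,\dots,x_q)$ with $x_i\in\mathbb R^d$, and let
$$\dot x_1=g_1(x)+G_1(x)u,\qquad \dot x_i=F_i(x_{i-1},\dots,x_q)\quad(2\le i\le q),$$
where $G_1$ and the matrices $A_i=\partial F_i/\partial x_{i-1}$ are invertible. Let $L=\frac12|e|^2$, where $e=x_q-x_r(t)$. Then (b) holds, with order $q$, on every arc with $e=0$ and $p=0$.

**Proof.** (i) By commutativity, $Z_1:=\dot Z_0$ does not depend on $u$. Its derivative has the form $b-Bu$, and $B$ is symmetric by the Jacobi identity. Take $a=B^{-1}b$.

(ii) Put $M_1=G_1$ and $M_i=A_iM_{i-1}$. The derivatives $e,\dots,e^{(q-1)}$ are functions of $(x,t)$, and $e^{(q)}=M_q(u-a)$ for a suitable function $a(x,t)$. The costate satisfies
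$$\dot p_i=-A_{i+1}^Tp_{i+1}+O(|p_1|+\dots+|p_i|)\quad(i<q),\qquad \dot p_q=-e+O(|p|).$$
For $0\le k<q$, take
$$Z_k=(-1)^kM_{k+1}^Tp_{k+1},\qquad Z_{q+k}=(-1)^qM_q^Te^{(k)}.$$
Since the $M_i$ are invertible, Eq. (6) follows with $B=M_q^TM_q$. □

Part (ii) does not require commuting inputs.

## 4. Analysis near a Singular Arc

Fix a regular singular arc on $I$ and a nondegenerate compact interval $I'$ in the interior of $I$. Throughout this section, $(x,p)$ is a balanced pair on $I$ within uniform distance $\rho$ of the arc, and $S$ is its set of switching times. The number $\rho$ is small and may be reduced finitely many times. Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the problem, the arc, and $I'$. In particular, they do not depend on the number of switches.

The argument has three stages.

*Step 1.* We define a local time scale $\omega(t)$ and control it by an integral of $|Z_q|^2$.

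*Step 2.* We prove that $\omega$ is comparable to a single number $\varepsilon$ throughout $I'$.

*Step 3.* We magnify time by $1/\varepsilon$ and apply the sum rule.

Let $z_k(t)$, $a(t)$, and $B(t)$ denote the functions of Definition 3.2 evaluated along the pair. The functions $a$ and $B$ are uniformly Lipschitz in $t$. Define
$$\omega=\Big(\sum_{k=0}^{2q-1}|z_k|^{4q/(2q-k)}\Big)^{1/(4q)}.$$
Then $|z_k|\le\omega^{2q-k}$ for $k<2q$, and $\sup_I\omega\to0$ as $\rho\to0$.

**Lemma 4.1.** The pair uses only modes $f_{u(t)}$ with $u(t)\in U$, and
$$\Delta(t)=\max_{v\in U}z_0(t)\cdot(u(t)-v).\tag{7}$$
Each jump of $u$ is orthogonal to the current value of $z_0$. Moreover, $a(t)\in\operatorname{conv}U$, $\operatorname{dist}(a(t),\Sigma)\ge c$, and
$$\dot z_k=z_{k+1}+O(\omega^{2q-k}),\qquad 0\le k\le2q-1.\tag{8}$$
Finally, $\omega$ has a Lipschitz constant $\Lambda\ge1$ that is independent of the pair.

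**Proof.** The function $p^T\dot x$ is continuous and has a bounded derivative between switches, so it is uniformly Lipschitz. The function $p^{*T}\dot x^*=p^{*T}g(x^*)$ is Lipschitz too. On every subinterval,
$$\int(p^T\dot x-p^{*T}\dot x^*)=\int(p-p^*)^T\dot x+\int p^{*T}(\dot x-\dot x^*)=O(\rho),$$
after an integration by parts in the last term. Subintervals of length $\sqrt\rho$ give $p^T\dot x-p^{*T}g(x^*)=O(\sqrt\rho)$ uniformly. By (a), a mode outside the family has a strictly larger value of $p^Tf(x)$ than the active mode. This proves the first assertion and Eq. (7). The orthogonality is Definition 3.1.

By Carathéodory's theorem, the boundary of $\operatorname{conv}U$ is contained in $\Sigma$. The assertions about $a(t)$ therefore follow from (c) and compactness. Equation (8) follows from Eq. (6). It gives $|\dot z_k|\le C\omega^{2q-k-1}$, hence $|\frac d{dt}\omega^{4q}|\le C\omega^{4q-1}$, which proves the last assertion. □

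We will twice use the following compactness statement.

**Lemma 4.2.** Consider balanced pairs converging uniformly to the arc, times $t_j\in I$, and positive numbers $\varepsilon_j\to0$. Let $K\ni0$ be a closed interval, possibly $\mathbb R$. Suppose that, for each compact $K_0\subset K$ and all large $j$, we have $t_j+\varepsilon_jK_0\subset I$ and $\omega_j\le2\varepsilon_j$ on that set. Put
$$\zeta_{k,j}(s)=\varepsilon_j^{\,k-2q}z_{k,j}(t_j+\varepsilon_js),\qquad v_j(s)=u_j(t_j+\varepsilon_js).$$
Along a subsequence, $\zeta_{k,j}\to y^{(k)}$ locally uniformly for $k<2q$, $\zeta_{0,j}'\to y'$ in $L^\infty_{\rm loc}$, and $v_j\to w$ weak-*. Here $y\in W^{2q,\infty}(K)$ satisfies Eq. (1), with constants $B=\bar B$ and $a=\bar a\notin\Sigma$.

**Proof.** For $k<2q$ the functions $\zeta_{k,j}$ are uniformly bounded. By Eq. (8), $\zeta_{k,j}'=\zeta_{k+1,j}+O(\varepsilon_j)$, so they are also uniformly Lipschitz. Along a subsequence, the rescaled coefficients $a$ and $B$ converge locally uniformly to constants. The conclusion follows from the Arzelà-Ascoli theorem and weak-* compactness. □

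**Lemma 4.3.** If $[t_1,t_2]\subset I$ and $t_2-t_1\ge\min\{\omega(t_1),\omega(t_2)\}$, then
$$\int_{t_1}^{t_2}\omega^{2q}\le C\int_{t_1}^{t_2}|z_q|^2 .\tag{9}$$

**Proof.** Put $\theta=1/(2+2\Lambda)$. We first show that
$$\int_{W}|z_q|^2\ge c\,\omega(t)^{2q+1}\tag{10}$$
whenever $W\subset I$ is an interval of length $\theta\omega(t)>0$ with endpoint $t$.

Suppose that this fails for all $c$ and $\rho$. Apply Lemma 4.2 with $\varepsilon_j=\omega_j(t_j)$, and with $K=[0,\theta]$ or $K=[-\theta,0]$. The limit satisfies $y^{(q)}=0$, while $(y(0),\dots,y^{(2q-1)}(0))\ne0$. Thus $y$ is a nonzero polynomial, and $w=\bar a$ by Eq. (1).

The functions $\zeta_{0,j}\cdot(v_j-\bar a)$ are continuous by Lemma 4.1, and hence uniformly Lipschitz. They converge weak-* to zero, so they converge uniformly to zero. Choose an interior point $s_0$ of $K$ with $y(s_0)\ne0$. Since $U$ is finite, on a fixed neighborhood of $s_0$ and for large $j$, the function $v_j$ takes values only in
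$$U_0=\{v\in U:\ y(s_0)\cdot(v-\bar a)=0\}.$$
Its weak limit $\bar a$ therefore belongs to $\operatorname{conv}U_0$. But $U_0$ lies in a hyperplane, so Carathéodory's theorem gives $\bar a\in\Sigma$. This contradiction proves Eq. (10).

Now let $t\in[t_1,t_2]$ with $\omega(t)>0$. We have $\theta\omega(t)\le(t_2-t_1)/2$, so some interval $W_t$ as above lies in $[t_1,t_2]$. Divide Eq. (10) by $\omega(t)$ and integrate over $t$. If $t'\in W_t$, then $\frac23\omega(t')\le\omega(t)\le2\omega(t')$. Consequently $\int_{\{t:\,t'\in W_t\}}dt/\omega(t)\le6\theta$ for each $t'$, and Fubini's theorem gives Eq. (9). □

We next introduce an energy and two virial functions. Write $\langle v,v'\rangle=v^TB(t)^{-1}v'$ and $\Pi_k=\langle z_k,z_{2q-k}\rangle$. Define
$$E=\sum_{k=0}^{q-1}(-1)^{q+k}\Pi_k+\frac12\Pi_q,$$
$$V_0=\sum_{k=0}^{q-1}(-1)^{q+k}\langle z_k,z_{2q-1-k}\rangle,\qquad V=\sum_{k=0}^{q-1}(k+1)(-1)^{q+k}\langle z_k,z_{2q-1-k}\rangle .$$

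**Lemma 4.4.** These three functions are Lipschitz, with $|E|\le C\omega^{2q}$ and $|V_0|+|V|\le C\omega^{2q+1}$. Almost everywhere,
$$\dot E=O(\omega^{2q}),\tag{11}$$
$$\dot V=E-\big(q+\tfrac12\big)\Pi_q+O(\omega^{2q+1}),\tag{12}$$
$$\dot V_0=z_0\cdot(u-a)-\Pi_q+O(\omega^{2q+1}).\tag{13}$$

**Proof.** Only the first term of $E$ involves $u$. It equals $z_0\cdot(u-a)$, which is continuous by Lemma 4.1. The size bounds follow from $|z_k|\le\omega^{2q-k}$.

Put $T_k=\langle z_{k+1},z_{2q-k}\rangle$. By Eq. (8), up to errors $O(\omega^{2q})$,
$$\dot\Pi_0=T_0,\qquad \dot\Pi_k=T_k+T_{k-1}\quad(0<k<q),\qquad \tfrac12\dot\Pi_q=T_{q-1}.$$
The resulting sum for $\dot E$ telescopes to zero. Similarly, for $0\le k<q$,
$$\frac d{dt}\langle z_k,z_{2q-1-k}\rangle=\Pi_k+\Pi_{k+1}+O(\omega^{2q+1}).$$
Summing with the coefficients in $V$ and in $V_0$ gives Eqs. (12) and (13). □

Let $I_\delta$ be the set of points of $I$ at distance at least $\delta$ from its endpoints. We take $\delta>0$ so small that $I'\subset I_{2\delta}$, and reduce it once more in the next proof.

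**Lemma 4.5** (Harnack inequality). The number $\varepsilon:=\max_{I_\delta}\omega$ is positive, and $\omega\ge c\varepsilon$ on $I_\delta$.

**Proof.** We claim that $E\ge\eta\,\omega^{2q}$ on $I_\delta$ for a constant $\eta>0$, to be chosen below. Suppose that this fails at some point, which we take as the origin of time. Then $m:=\omega(0)>0$ and $E(0)<\eta m^{2q}$. Reversing time and replacing $z_k$ by $(-1)^kz_k$ preserves $\omega$, $E$, and the preceding estimates, while it changes the sign of $V$. So we may assume that $V(0)\le0$.

Put $A(t)=\int_0^t\omega^{2q}$. By Eq. (11), $E(t)\le\eta m^{2q}+CA(t)$. For $m\le t\le\delta$, Eqs. (9) and (12) then give
$$C\omega(t)^{2q+1}\ge-V(t)\ge\big(c_1-C\delta-C\sup\omega\big)A(t)-\eta m^{2q}t,$$
where $c_1$ and $C$ do not depend on $\delta$. Choose $\delta$, and then $\rho$, so that $m<\delta/2$ and the bracket is at least $c_1/2$. Let $\eta=c_1\kappa/4$, with $\kappa>0$ to be fixed. For $m\le t\le\delta$, and with $c_2$ independent of $\kappa$, we obtain
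$$A(t)\ge\kappa m^{2q}t\quad\Longrightarrow\quad\omega(t)^{2q+1}\ge c_2A(t).\tag{14}$$

Since $\omega$ is Lipschitz, $A(m)\ge c_3m^{2q+1}$. Fix
$$\kappa<\min\{c_3,\ (c_2c_3)^{2q/(2q+1)}\}.$$
The premise of Eq. (14) holds strictly at $t=m$. As long as it holds,
$$\dot A=\omega^{2q}\ge(c_2A(m))^{2q/(2q+1)}>\kappa m^{2q}.$$
Hence the premise holds on all of $[m,\delta]$, and $\dot A\ge(c_2A)^{2q/(2q+1)}$ there. Integration gives $A(\delta)\ge c(\delta-m)^{2q+1}$. By Eq. (14), $\omega(\delta)\ge c\delta$, which is impossible for small $\rho$. The claim follows.

Thus $E$ is comparable to $\omega^{2q}$ on $I_\delta$, and $|\dot E|\le CE$ by Eq. (11). Gronwall's inequality shows that all values of $E$ on $I_\delta$ are comparable. Finally, $\omega$ cannot vanish identically there. Otherwise Eq. (8) would give $z_{2q}=0$, that is, $a(t)=u(t)\in\Sigma$. □

The next lemma applies the sum rule. The schedule may switch on scales much finer than $\varepsilon$, so the singularity of the kernel in Eq. (3) needs separate attention.

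**Lemma 4.6.** For every $t\in I'\setminus S$ there is $t'\in I$, with $|t'-t|\le C\varepsilon$, such that
$$z_0(t)\cdot\big(u(t')-u(t)\big)<-c\,\varepsilon^{2q-1}|t'-t| .\tag{15}$$

**Proof.** Suppose not. Then there are balanced pairs converging to the arc, and non-switching times $t_j\in I'$, for which Eq. (15) fails with $c=1/j$ and $C=j$. Apply Lemma 4.2 with $K=\mathbb R$, taking for $\varepsilon_j$ the number from Lemma 4.5. By Lemmas 4.3 and 4.5, $\int_0^1|y^{(q)}|^2>0$. Thus $y$ is not constant, and the right-hand side of Eq. (3) is positive. We show that the left-hand side is not.

Put $Y_j=\zeta_{0,j}-\zeta_{0,j}(0)$ and $w_j=v_j-v_j(0)$. The argument for Eq. (4) uses only the orthogonality of the jumps. Hence, on every compact set and for large $j$,
$$Y_j(s)\cdot w_j(s)-\int_0^sY_j'\cdot w_j=-\zeta_{0,j}(0)\cdot w_j(s)\le\frac{|s|}{j}.\tag{16}$$
The left-hand side converges weak-* to the function $\Gamma$ of Eq. (2). Therefore $\Gamma\le0$ almost everywhere.

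It remains to bound the second term in Eq. (3). Fix $h\in(0,1]$, and put $b_j=\zeta_{1,j}(0)$ and $\varphi_j=b_j\cdot w_j$. On $[-h,h]$ we have $Y_j'=b_j+O(h+\varepsilon_j)$. With $\gamma_j=1/j+C(h+\varepsilon_j)$, Eq. (16) gives
$$\varphi_j(s)\le\frac1s\int_0^s\varphi_j+\gamma_j,\qquad 0<s\le h.\tag{17}$$
The step function $\varphi_j$ vanishes near $0$ and takes at most $|U|$ values. Consider a jump at which it exceeds all its earlier values on $[0,h]$. Letting $s$ decrease to the time of that jump in Eq. (17), we see that the new value exceeds the previous maximum by at most $\gamma_j$. There are fewer than $|U|$ such jumps, so $\varphi_j\le|U|\gamma_j$ on $(0,h)$.

For $s<0$, Eq. (16) gives $\varphi_j(s)\ge|s|^{-1}\int_s^0\varphi_j-\gamma_j$. The same argument yields $\varphi_j\ge-|U|\gamma_j$ on $(-h,0)$. Taking mean values and letting $j\to\infty$, we obtain
$$y'(0)\cdot(w_h^+-w_h^-)\le Ch .$$
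Together with $\Gamma\le0$, this makes the left-hand side of Eq. (3) nonpositive, which is the desired contradiction. □

We can now state the main result. The notation $\asymp$ means that the ratio of the two sides lies between two positive constants.

**Theorem 4.1.** Consider a regular singular arc of order $q$ on $I$, and a nondegenerate compact interval $I'$ in the interior of $I$. There exist $\rho,c,C>0$ such that the following holds. Every balanced pair on $I$ within distance $\rho$ of the arc has a scale $\varepsilon>0$, which tends to zero with the distance from the arc, and which has these properties.

(i) For all $t\in I'$,
$$c\,\varepsilon^{2q-1}\operatorname{dist}(t,S)\le\Delta(t)\le C\varepsilon^{2q}.$$
In particular, the maximum principle fails at every non-switching time in $I'$.

(ii) Every interval $W\subset I'$ of length at least $C\varepsilon$ contains a switching time, and
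$$\sup_W\Delta\asymp\varepsilon^{2q},\qquad \int_W|z_q|^2\asymp\varepsilon^{2q}|W| .$$

(iii) If $d=1$ and $I'$ contains $N$ switching times, then $\varepsilon\asymp1/N$. Every gap between consecutive switching times in $I'$ is $\asymp1/N$.

**Proof.** Take $\varepsilon$ from Lemma 4.5.

(i) The upper bound follows from Eq. (7). In Eq. (15) we must have $u(t')\ne u(t)$, so $|t'-t|\ge\operatorname{dist}(t,S)$. This gives the lower bound.

(ii) Suppose that $u$ is constant on an interval of length $R\varepsilon$ in $I'$. There $|z_{2q}|\ge c$, and $z_{2q}$ varies by $O(R\varepsilon)$. By Eq. (8), $z_{2q-1}$ changes by at least $R\varepsilon(c-C(R+1)\varepsilon)$. For a large fixed $R$ and small $\rho$, this contradicts $|z_{2q-1}|\le\varepsilon$.

The estimate of the integral follows from Lemmas 4.3 and 4.5. Since $a(t)\in\operatorname{conv}U$, Eq. (7) gives $\Delta\ge z_0\cdot(u-a)$. Integration of Eq. (13) now yields
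$$\int_W\Delta\ge c\,\varepsilon^{2q}|W|-C\varepsilon^{2q+1}(1+|W|).$$
The right-hand side is at least $\frac c2\varepsilon^{2q}|W|$ when $|W|/\varepsilon$ is large and $\rho$ is small.

(iii) For $d=1$, the function $z_0$ vanishes at every switching time. Consider a gap of length $\ell$. On it, $\dot z_0$ has mean zero, and by Eq. (8) its oscillation is $O(\varepsilon^{2q-2}\ell+\varepsilon^{2q})$. Applying (i) and Eq. (7) at the midpoint gives
$$c\,\varepsilon^{2q-1}\ell\le C\ell\,(\varepsilon^{2q-2}\ell+\varepsilon^{2q}).$$
Hence $\ell\ge c\varepsilon$ for small $\rho$. Part (ii) supplies the opposite bound, and the count of the switching times follows. □

This answers the question of Section 1.

**Corollary 4.1.** Let Kuhn-Tucker schedules $\xi_j$ converge, with limit pair $(x^*,p^*)$, and suppose that $D(\xi_j)\to0$. Let $\mathcal R$ be the set of times at which $p^{*T}f(x^*)$ has a unique minimizer $f\in\Phi$. Suppose that almost every time outside $\mathcal R$ is interior to an interval on which the limit is a regular singular arc. Then
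$$\lim_{j\to\infty}\pi(\xi_j)=|\mathcal R|/T .$$

**Proof.** Discard the countably many switching times of all the schedules. At $t\in\mathcal R$, the minimizer is separated from the other modes by a positive margin, which persists for large $j$. Since $\Delta_j(t)\le|D(\xi_j)|\to0$, the active mode is eventually that minimizer, and $\Delta_j(t)=0$. At almost every other time, Theorem 4.1(i) gives $\Delta_j(t)>0$ for large $j$. Dominated convergence completes the proof. □

**Remark 4.1.** The algorithm of Ref. 1, run exactly, cannot stop close to a regular singular arc. By part (ii), its search for an insertion time in $I'$ can be confined to any one window of length $C\varepsilon$, at the loss of only a constant factor in the insertion gradient.

**Remark 4.2.** Replacing $L$ by $-L$ and $p$ by $-p$ preserves balanced pairs. If there are just two modes, the pairs in Theorem 4.1 therefore satisfy, throughout $I'$, the maximum principle for the problem of *maximizing* $J$.

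**Remark 4.3.** Condition (c) cannot simply be deleted. For $\dot x=u$, $L=x^2/2$, and $0\in U$, the constant schedule $u=0$ with $x=p=0$ has no defect.

Nor can (b), in Theorem 4.1, be replaced by the Goh and strengthened Legendre-Clebsch conditions along the arc alone. Let $U$ consist of three unit vectors at angles of $120^\circ$, one of them $(1,0)$, and let
$$(\dot x_1,\dot x_2)=u,\qquad \dot x_3=x_1u_2-x_2u_1,\qquad L=\tfrac12(x_1^2+x_2^2).$$
The arc $x=p=0$ satisfies both conditions, as well as (a) and (c). Here $p_3$ is constant, and $\dot Z_0=-(x_1,x_2)+2p_3(-u_2,u_1)$. For $\ell>0$, take $p_3=-2\ell$ and, for $|s|\le\sqrt3\ell$,
$$u=(1,0),\qquad (x_1,x_2)=(s,-\ell),\qquad Z_0=\big(-\tfrac12(3\ell^2+s^2),\,-3\ell s\big).$$
Continue this solution by rotations through $120^\circ$, with $x_3=\ell t$. The active mode minimizes $Z_0\cdot u$ at all times, because $2\sqrt3\ell|s|\le3\ell^2+s^2$. These balanced pairs have no defect, and they converge to the arc as $\ell\to0$.

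## 5. Illustrative Example

The double tank of Ref. 1 is given by
$$\dot x_1=u-\sqrt{x_1},\qquad\dot x_2=\sqrt{x_1}-\sqrt{x_2},\qquad u\in\{0,\tfrac12,1\},$$
$$J=10\int_0^5(x_2-x_r)^2\,dt,\qquad x_r(t)=0.5+0.05\,t .$$
To meet Assumption 3.1, we replace the square root near and below zero by a smooth increasing function. The limit trajectories below do not enter that region.

Up to a constant factor in the cost, this is the system of Proposition 3.1(ii) with $q=2$ and $d=1$. For $e=x_2-x_r$,
$$\ddot e=\frac{u-a}{2\sqrt{x_1}},\qquad a=\frac{x_1}{\sqrt{x_2}}.$$
Exact tracking requires $\sqrt{x_1}=\sqrt{x_r}+0.05$, and hence the relaxed input
$$a^*(t)=\sqrt{x_r}+0.1+\frac{0.0025}{\sqrt{x_r}}\in[0.81,\,0.97].$$

**Proposition 5.1.** (i) Let Kuhn-Tucker schedules $\xi_j$ converge to a relaxed trajectory with $x_2^*=x_r$ on $[t_*,5]$, where $t_*<5$. Then $\limsup_j\pi(\xi_j)\le t_*/5$. If $\xi_j$ has $N_j$ switches in a fixed nondegenerate compact interval $I'\subset(t_*,5)$, then for large $j$ their gaps are $\asymp N_j^{-1}$, and $\int_{I'}e^2\asymp N_j^{-4}$.

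(ii) Let $x_0=((\sqrt{0.5}+0.05)^2,\,0.5)$. Then $\inf J=0$, and this infimum is approached by Kuhn-Tucker schedules. Every sequence of Kuhn-Tucker schedules with $J\to0$ has $\pi\to0$.

(iii) For the same $x_0$, there are schedules with $J\to0$, $D\to0$, and
$$\pi\to\frac15\int_0^5a^*\,dt\approx0.892 .$$

**Proof.** (i) On $[t_*,5]$ the costate equation is homogeneous, so $p^*=0$ there. Since $a^*$ avoids the three valve positions, the limit is a regular singular arc of order two. Moreover, $|z_2|\asymp|e|$. Apply Theorem 4.1 on compact subintervals of $(t_*,5)$.

(ii) The input $a^*$ has zero cost, and it is a weak-* limit of schedules that alternate between $u=0$ and $u=1$. Minimizing over their switching times gives Kuhn-Tucker schedules with $J\to0$. If $J(\xi_j)\to0$, then every convergent subsequence has a limit with $x_2^*=x_r$ on $[0,5]$. Apply (i) with $t_*=0$.

(iii) Use the relaxed input $a^*-\eta$, with $\eta>0$ small. Scalar comparison, first for $x_1$ and then for $x_2$, gives $e<0$ on $(0,5]$. The costate equations are
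$$\dot p_2=\frac{p_2}{2\sqrt{x_2}}-20e,\qquad\dot p_1=\frac{p_1-p_2}{2\sqrt{x_1}},\qquad p(5)=0 .$$
They give $p_2<0$, and then $p_1<0$, on $[0,5)$. So the open valve is the unique minimizer of the Hamiltonian there.

Approximate this input weak-* by schedules with values in $\{0,1\}$. Their costates converge uniformly, so their scores converge to the mean value of $a^*-\eta$. As $\eta\to0$, both the cost and the costate tend to zero. A diagonal sequence has the stated properties. □

The order $N^{-4}$ in (i) is the best possible for any schedule near the arc. On a mode interval of length $\ell$, the derivative $\ddot e$ has a fixed sign and $|\ddot e|\ge c$, so that $\int e^2\ge c\ell^5$. Summing over $N+1$ intervals gives at least $c(N+1)^{-4}$. Thus every nearby Kuhn-Tucker point attains the optimal order on $I'$.

The computation in Ref. 1 starts from $x_0=(0.4,0.4)$ and solves the timing problems to a finite tolerance. We have not reproduced it, and we do not prove that the optimal trajectory from that state joins the reference before the final time. For that initial state, (i) is therefore a conditional statement. Parts (ii) and (iii) show that inexact switching times can produce a high score where exact ones produce a score near zero.

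## 6. Conclusions

Close to a regular singular arc, and away from its ends, Kuhn-Tucker switching times force a schedule to violate the maximum principle at every non-switching instant. The largest violation has the same order in every window longer than a fixed multiple of one time scale. For scalar inputs, that scale is also the spacing of the switches. Under the hypotheses of Corollary 4.1, the limiting score measures how much of the horizon is nonsingular. It should not be read as a measure of closeness to optimality.

The sum rule replaces the counting of zeros that is available for a scalar switching function. Remark 4.3 shows that the local theorem needs more than the classical conditions along the arc. We leave open which arcs outside the normal form of Definition 3.2 behave in the same way once the boundary conditions are imposed.
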